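# A Characterization of Convergent Pattern-Dependent Weighting Rules for Consistent Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simultaneous subgradient projection method may recompute its component-wise weights, and the diagonal seminorms of its projections, from the sparsity pattern of the violated rows of the current Jacobian. Segal and Censor proved convergence in the consistent case when the weights and the seminorms coincide. We prove a converse. A rule that depends only on this pattern, with weights summing to at most one in each component, solves all consistent convex problems only if it has their form after one fixed rescaling of the variables. Every other rule fails on a strictly feasible problem, for a suitable choice of subgradients, whatever relaxation parameters in $(0,2]$ are used. If such a rule is based on column counts and the parameters lie in $[\theta,1]$, $\theta>0$, then linear inequalities in three variables already produce exponential divergence. This applies to Chinneck's constraint consensus method. For that method on consistent linear systems we also give an attracting cycle in the plane, find the families of row supports on which the unrelaxed iteration always converges, and determine the order of the safe relaxation threshold.

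## 1 Introduction

Given convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, the *convex feasibility problem* (CFP) asks for a point of

$$Q=\{x\in\mathbb R^n\mid f_i(x)\le 0,\ i=1,\dots,m\}. \tag{1}$$

The problem is *consistent* if $Q\ne\emptyset$, and *strictly feasible* if some point satisfies all the inequalities strictly. A simultaneous method averages projections associated with the individual constraints. When few violated constraints involve a variable, it is attractive to average that component over those constraints only.

Segal and Censor [15] turned this idea into a convergent method for nonlinear problems. At each step they choose diagonal matrices that follow the sparsity pattern of the current generalized Jacobian. Each matrix is used twice: it weights the components of a projection, and it defines the seminorm in which that projection is taken. They name the enlargement of this family of component-wise weighted methods as a goal for further work.

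The obvious way to enlarge it is to choose the weights and the seminorms separately. One method of this kind is already in use, namely Chinneck's *constraint consensus* method [7]. It has exactly the weights recommended in [15, Equation (40)], but its projections are orthogonal.

We show that separating the two roles gives no new convergent method. Consider all rules that compute both sets of matrices from the pattern of the violated rows, with weights summing to at most one in each component. The rules that solve every consistent CFP are exactly those that take the Segal–Censor step after a fixed rescaling of the variables (Theorems 5 and 7). Every other rule has a strictly feasible counterexample on which no relaxation parameters in $(0,2]$ help. That example may be nonsmooth along one hyperplane, where we prescribe the subgradients.

For rules based on column counts, nonlinearity is not needed. Unless weights and seminorms are proportional, linear inequalities in $\mathbb R^3$ force exponential divergence for all relaxation sequences in a given interval $[\theta,1]$, the range treated in [15] (Theorem 9). For constraint consensus on consistent linear systems we prove three further results.

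- With at most $s$ nonzero coefficients per column, the threshold below which every constant relaxation parameter is safe has order exactly $1/s$ as $s\to\infty$ (Theorem 10). The Segal–Censor step tolerates every constant in $(0,2)$.
- The unrelaxed method has an attracting cycle on an explicit strictly feasible system in the plane (Example 11).
- The unrelaxed method converges for all systems whose row supports belong to a given family if and only if the members of the family are pairwise disjoint (Theorem 12).

These are worst-case statements. They do not cover rules that use the sizes of the violations, earlier iterates or a line search.

### 1.1 Component-wise weighting: Earlier work

Oblique projections with weights based on column counts originate in the component averaging method of Censor, Gordon and Gordon [6]. Censor and Elfving [4] treated linear inequalities. Orthogonal projections are combined with such weights in the methods DROP [5] and CARP [9]; see also [10, 16]. The convergence results there rest on a scaling of the components that is fixed in advance.

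Averaging over the violated constraints only goes back at least to Censor and Elfving [3] and Iusem and De Pierro [13]. Their weights are the same for all components, and their methods converge in the consistent case. Constraint consensus [7, 12] has both features, so its scaling of the components changes with the iterate. The variable metric theory of Combettes and Vũ [8] requires metrics that are monotone up to summable errors, and so does not apply. We know of no earlier counterexample for constraint consensus on consistent convex problems, and of no earlier converse to the theorem of [15].

Two general ideas used below are known. Switching between stable iterations can cause instability (see, e.g., [14]), and planar examples can be lifted to three dimensions by homogenization (see, e.g., [2]). The difficulty here is that the switching cannot be prescribed. It has to be produced by the iterates of one consistent convex system. The positive statements, Theorem 5 and the lower bound in Theorem 10, use standard arguments.

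## 2 Sparsity patterns and weighting rules

We write $\|\cdot\|$ for the Euclidean norm and $\tau_+=\max(\tau,0)$. The *support* of a vector, or of a diagonal matrix, is the set of indices of its nonzero entries. For a diagonal matrix $G$, the matrix $G^\dagger$ is obtained by inverting the nonzero entries. All CFPs below are consistent.

Let $\Xi(x)=\{i\mid f_i(x)>0\}$. For $i\in\Xi(x)$ choose $t^i\in\partial f_i(x)$, which is nonzero by consistency. If $G\ge0$ is diagonal and has the same support as $t^i$, then the *subgradient generalized oblique projection* of [15] is

$$\Omega_i^G(x)=x-\frac{f_i(x)}{\langle t^i,G^\dagger t^i\rangle}\,G^\dagger t^i. \tag{2}$$

The *pattern at* $x$ is the $m\times n$ zero-one matrix $P$ with $P_{ij}=1$ exactly when $i\in\Xi(x)$ and $t^i_j\neq0$. Its column sums are denoted by $s_j$.

**Definition 1** *A weighting rule assigns to every $m\times n$ zero-one matrix $P$ nonnegative diagonal matrices $W_i(P)$ and $G_i(P)$, $i=1,\dots,m$, both having the same support as row $i$ of $P$, such that $\sum_iW_i(P)\le I$.*

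No locality or symmetry is required of a rule.

**Definition 2** *A rule is matched if there are a positive diagonal matrix $D$, independent of $i$ and $P$, and numbers $c_i(P)>0$ such that $W_i(P)=c_i(P)\,D\,G_i(P)$ for all $i$ and $P$.*

Multiplying $G$ by a positive number does not change (2). Hence, in the variables $D^{-1/2}x$, a matched rule uses $W_i(P)$ both as weight and as seminorm. This is the step of [15], except that the weights may sum to less than $I$.

**Definition 3** *Let $w$ and $g$ be positive functions on the positive integers, with $w(s)\le1/s$. The count rule $(w,g)$, defined for all $m$ and $n$, takes $w(s_j)$ and $g(s_j)$ as the $j$-th diagonal entries of $W_i(P)$ and $G_i(P)$ whenever $P_{ij}=1$.*

The choice $w(s)=g(s)=1/s$ is the one recommended in [15]. The choice $w(s)=1/s$, $g(s)=1$ is constraint consensus, without its stopping tolerances.

## 3 The algorithm

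Every weighting rule defines the following method.

**Algorithm 4**

**Initialization:** Choose $x^0\in\mathbb R^n$.

**Iterative step:** Choose subgradients at $x^k$, let $P^k$ be the resulting pattern, and, for a relaxation parameter $\lambda_k>0$, set

$$x^{k+1}=x^k+\lambda_k\sum_{i\in\Xi(x^k)}W_i(P^k)\Big(\Omega_i^{G_i(P^k)}(x^k)-x^k\Big). \tag{3}$$

Put $\Phi_i(P)=W_i(P)G_i(P)^\dagger$, and let $\omega_0>0$ be the smallest nonzero entry of the finitely many matrices $W_i(P)$. The $i$-th summand of (3) equals

$$-\,\omega\,\frac{f_i(x^k)}{\langle t^i,\Phi_it^i\rangle}\,\Phi_it^i,\qquad\text{where }\ \omega=\frac{\langle t^i,\Phi_it^i\rangle}{\langle t^i,G_i^\dagger t^i\rangle}\in[\omega_0,1]. \tag{4}$$

## 4 Convergence analysis

We begin with sufficiency. It is essentially [15, Theorem 15], and the estimate familiar from [4, 6] also allows overrelaxation.

**Theorem 5** *If the rule is matched, the CFP is consistent and $0<\theta\le\lambda_k\le2-\theta$, then every sequence generated by Algorithm 4 converges to a point of $Q$.*

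**Proof.** After rescaling we may assume that $G_i=W_i=\operatorname{diag}(w_{ij})$. Then $x^{k+1}=x^k-\lambda_k\sum_i\mu_it^i$, where $\mu_i=f_i(x^k)/\langle t^i,W_i^\dagger t^i\rangle$ and the sums run over $\Xi(x^k)$. Since $\sum_iw_{ij}\le1$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_i\mu_it^i\Big\|^2\le\sum_j\sum_{i:\,w_{ij}>0}\frac{(\mu_it^i_j)^2}{w_{ij}}=\sum_i\mu_if_i(x^k).$$

For $z\in Q$ we have $\langle t^i,x^k-z\rangle\ge f_i(x^k)$, so

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k(2-\lambda_k)\sum_i\mu_if_i(x^k).$$

The iterates are therefore bounded, and so are the subgradients [1, Corollary 7.9]. As $\mu_i\ge\omega_0f_i(x^k)/\|t^i\|^2$, we obtain $f_i(x^k)_+\to0$ for all $i$. Thus some cluster point lies in $Q$. The distance to it is nonincreasing, so it is the limit. ■

For the converse we construct two nearly opposite inequalities. A correction of either one will add more violation to the other than it removes.

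**Lemma 6** *Let $D$ be positive diagonal and let $\Phi\ge0$ be diagonal with support $S$. Suppose that the ratios $\Phi_{jj}/D_{jj}$, $j\in S$, are not all equal. Then there are $\delta\in(0,1/9]$ and vectors $a,a'$ such that $a$ has support $S$, both $a'$ and $a'-a$ have full support, and*

$$p=-\frac{\Phi a}{\langle a,\Phi a\rangle},\qquad p'=-\frac{Da'}{\langle a',Da'\rangle}$$

*satisfy*

$$\langle a',p\rangle=\langle a,p'\rangle=1+\delta,\qquad |p_j+p'_j|>2\sqrt\delta\,|p_j-p'_j|\quad\text{for all }j. \tag{5}$$

**Proof.** As $a$ ranges over the vectors with support $S$, the quotient $\langle a,\Phi a\rangle/\langle a,Da\rangle$ fills an open interval. Choose $a$ so that the quotient differs from every $\Phi_{jj}/D_{jj}$. Then

$$u=\frac{Da}{\langle a,Da\rangle}-\frac{\Phi a}{\langle a,\Phi a\rangle}$$

has support $S$. Take $e$ with full support and $\langle e,u\rangle>0$, and put $a'=-a+\varepsilon e$. We have

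$$\kappa:=\langle a',p\rangle=1-\varepsilon\frac{\langle e,\Phi a\rangle}{\langle a,\Phi a\rangle},\qquad \kappa':=\langle a,p'\rangle=1+\varepsilon\frac{\langle e,Da\rangle}{\langle a,Da\rangle}+O(\varepsilon^2).$$

Hence $\kappa\kappa'=1+\varepsilon\langle e,u\rangle+O(\varepsilon^2)>1$ for small $\varepsilon>0$. Multiplying $a'$ by $\sqrt{\kappa'/\kappa}$ makes both numbers equal to $1+\delta:=\sqrt{\kappa\kappa'}$.

As $\varepsilon\to0$ we have $\delta\to0$, $a'\to-a$ and $p+p'\to u$. This gives the remaining assertions for $j\in S$. For $j\notin S$ they follow from $a_j=p_j=0$, $a'_j\ne0$ and $2\sqrt\delta<1$. ■

**Theorem 7** *Suppose that a weighting rule for $m$ constraints in $\mathbb R^n$ is not matched. Then there are a strictly feasible CFP of that size, a selection of subgradients, a nonempty open set of starting points and a constant $c>0$ such that, for every relaxation sequence in $(0,2]$,*

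$$\operatorname{dist}(x^k,Q)\ge c\prod_{l<k}(1+c\lambda_l)\qquad\text{for all }k\ge0. \tag{6}$$

**Proof.** Let $E$ be the pattern consisting of ones, and put $D_i=\Phi_i(E)$. Since the rule is not matched, one of two cases occurs.

*Case 1: for some $P$ and $i$, the matrix $\Phi_i(P)$ is not proportional to $D_i$ on its support.* Apply Lemma 6 to $\Phi_i(P)$ and $D_i$. Put

$$r=\langle a,x\rangle,\qquad r'=\langle a',x\rangle,\qquad \ell=r+r'.$$

Let $\sigma_j=\operatorname{sign}(p_j+p'_j)$, and let $V$ be the open orthant $\{x\mid\sigma_jx_j>0\text{ for all }j\}$. Fix $\beta>0$ with $\beta|a'_j-a_j|<1$ for all $j$, and let $S_h$ be the support of row $h$ of $P$. Define $f_i=\max(r,r')$ and, for $h\ne i$,

$$f_h=\exp(\chi_h)-1,\qquad \chi_h=\begin{cases}\sum_{j\in S_h}\sigma_jx_j+\beta(r'-r)_+,&S_h\neq\emptyset,\\ r'-r,&S_h=\emptyset.\end{cases}$$

These functions are convex. On the hyperplane $r=r'$ we select the limits of their gradients from the side $r>r'$.

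At $-(p+p')$ we have $r=r'=-\delta$, and $\chi_h<0$ whenever $S_h\neq\emptyset$. Every sufficiently close point with $r'<r$ is therefore strictly feasible. Also, $\ell\le0$ on $Q$.

Let $x^k\in V$ with $\ell(x^k)>0$. The pattern at $x^k$ is $P$ if $r\ge r'$, and $E$ otherwise. For a violated constraint $h\ne i$, expression (4) has the form

$$-\omega\,(1-\exp(-\chi_h))\,\frac{\Phi_h\nabla\chi_h}{\langle\nabla\chi_h,\Phi_h\nabla\chi_h\rangle}.$$

This is bounded independently of $x^k$, because $\nabla\chi_h$ takes at most two values. Consequently

$$x^{k+1}=x^k+O(\lambda_k)+\begin{cases}\mu\,r\,p,&r\ge r',\\ \mu\,r'p',&r<r',\end{cases}\qquad \omega_0\lambda_k\le\mu\le2. \tag{7}$$

Take $x^0$ within distance $1$ of $R(p+p')$, where $R$ is large. The implied constants do not depend on $R$ or on the relaxation parameters. Put $\gamma=1-\sqrt\delta\ge2/3$. We prove by induction that every iterate satisfies

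$$r+\gamma r'\ge0,\qquad r'+\gamma r\ge0,\qquad \ell\ge\delta R,\qquad x\in V. \tag{8}$$

This holds at $x^0$, where $r$ and $r'$ equal $\delta R+O(1)$. Assume it up to $x^k$ and suppose that $r\ge r'$ there; the other case is symmetric. Without the error term in (7), the new values are $\hat r=(1-\mu)r$ and $\hat r'=r'+(1+\delta)\mu r$. Thus

$$\begin{aligned}
\hat r+\hat r'&=\ell+\delta\mu r,\\
\hat r'+\gamma\hat r&=(r'+\gamma r)+(\delta+\sqrt\delta)\mu r,\\
\hat r+\gamma\hat r'&=\big(1-\tfrac\mu2\big)(r+\gamma r')+\tfrac{\mu\gamma}2(r'+\gamma r)+\tfrac{2\gamma-1}2\,\delta\mu r.
\end{aligned}$$

All terms on the right are nonnegative. Since $r\ge\ell/2$, the last term of each line is at least $2c_1\lambda_k\ell$, where $c_1=\delta\omega_0/24$. For large $R$ the error $O(\lambda_k)$ removes at most half of this amount. So the first three conditions in (8) persist, and

$$\ell(x^{k+1})\ge(1+c_1\lambda_k)\,\ell(x^k). \tag{9}$$

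It remains to show that $x^{k+1}\in V$. By (7), its distance from the span of $p$ and $p'$ is $O(1+\sum_{l\le k}\lambda_l)$. By (9), this is $O(\ell(x^{k+1})/R)$. Evaluating $r$ and $r'$ at $p\pm p'$, we conclude that at $x=x^{k+1}$

$$x=\frac{\ell}{2\delta}(p+p')+\frac{r'-r}{2(2+\delta)}(p-p')+O(\ell/R).$$

The first two conditions in (8) give $|r-r'|\le\frac{1+\gamma}{1-\gamma}\ell\le2\ell/\sqrt\delta$. Hence (5) yields

$$\sigma_jx_j\ge\frac{\ell}{4\delta}|p_j+p'_j|-O(\ell/R)>0$$

for large $R$. This completes the induction. Now (6) follows from (9), because $\ell$ is linear and nonpositive on $Q$.

*Case 2: Case 1 does not occur, but some $D_i$ and $D_h$ are not proportional.* Apply Lemma 6 to $D_i$ and $D_h$. With $r,r',\ell$ defined as before, let $f_i=r$ and $f_h=r'$, and let all other functions equal $-1$. The point $-(p+p')$ is strictly feasible. By (4),

$$x^{k+1}=x^k+\mu\,r_+p+\mu'r'_+p',\qquad\mu,\mu'\ge\omega_0\lambda_k.$$

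Therefore $\ell(x^{k+1})\ge(1+\delta\omega_0\lambda_k)\ell(x^k)$ whenever $\ell(x^k)>0$, and (6) holds for all starting points with $\ell(x^0)>1$. ■

## 5 Divergence for linear inequalities

For linear inequalities the pattern changes only when an iterate crosses the boundary of a constraint. We first construct a planar motion that keeps crossing such boundaries. We then couple it weakly to a third variable, which moves away from feasibility on every circuit.

Fix $w$ as in Definition 3, an integer $q\ge1$, and numbers $L\ge1$ and $0<\rho\le1/20$. Define $\eta\in(0^\circ,3^\circ)$ by $\sin\eta=\rho/L$. Let $e(\alpha)=(\cos(\alpha+5^\circ),\sin(\alpha+5^\circ))$ and put

$$a^0=e(180^\circ),\quad a^1=e(30^\circ),\quad a^2=e(\eta-60^\circ),\quad a^3=e(-120^\circ),\quad b=e(105^\circ),\quad v=e(15^\circ).$$

None of these vectors has a zero coordinate. The vector $v$ is orthogonal to $b$ and to none of the $a^i$. For $i=1,2,3$ we call the inequality $\langle a^i,y\rangle\le0$ *wall* $i$. The points satisfying all three walls form the cone spanned by $e(120^\circ)$ and $e(150^\circ)$. Let

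$$U=\{y\in\mathbb R^2\mid y\text{ satisfies all walls},\ \|y\|<\rho,\ \langle b,y\rangle>\rho/(20L)\}.$$

This set has nonempty interior. For $\theta\in(0,1]$ and a positive integer $N$, put

$$M=\lceil1/\theta\rceil,\qquad m_i=MN^{4-i},\qquad m=q+1+m_1+m_2+m_3,\qquad \zeta=\frac1{\theta q\,w(q+1)}.$$

Then $\max(q+1,M)\le q\zeta\le M/w(q+1)$. Finally, define

$$F_0(y)=q(\zeta+\langle a^0,y\rangle)_+a^0+\langle b,y\rangle_+b,\qquad F(y)=F_0(y)+\sum_{i=1}^3m_i\langle a^i,y\rangle_+a^i.$$

We call a sequence *admissible* if $y^0\in U$ and

$$y^{k+1}=y^k-\lambda_kw(n_k)\big(F(y^k)+\xi^k\big),\qquad\|\xi^k\|\le\rho,\qquad\theta\le\lambda_k\le\min(1,L\theta), \tag{10}$$

where $n_k\in\{1,\dots,m\}$, $n_0=q+1$, and $n_k\ge m_i$ whenever $y^k$ violates wall $i$. Write $\Delta_k=\langle v,y^{k+1}-y^k\rangle$.

**Lemma 8** *There is an $N$, independent of $\theta$, with the following property. For each $\theta$ there is a $K$ such that every admissible sequence $y^0,\dots,y^K$ has indices $1\le T'\le T\le K$ for which*

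*(i) $\Delta_0\ge1/2$;*

*(ii) $\langle b,y^k\rangle<0$ for $1\le k<T'$;*

*(iii) $\Delta_k\ge0$ for $T'\le k<T$, and these $\Delta_k$ sum to at most $3\rho$;*

*(iv) $\tau y^T\in U$ for all $\tau\in[3/4,1]$.*

**Proof.** Put $\delta=N^{-1/2}$. In this proof, small positive constants $c$ and the constants in $O(\cdot)$ depend only on $w,q,L,\rho$. We use the estimate

$$\|F_0(y)-q\zeta a^0\|\le(q+1)\|y\|. \tag{11}$$

*The first step.* No wall is violated at $y^0$. By (10) and (11), $y^1-y^0$ is within $2\rho$ of $(\lambda_0/\theta)e(0^\circ)$, where $1\le\lambda_0/\theta\le L$. This proves (i).

Let $p^1=y^1$, and let $p^{i+1}$ be the orthogonal projection of $p^i$ onto the boundary of wall $i$. Since $p^1$ is within $0.15$ of $(\lambda_0/\theta)e(0^\circ)$, there is a $\kappa\in[1/3,L]$ with

$$p^2=\kappa\,e(-60^\circ),\quad p^3=\kappa\sin\eta\;e(\eta-150^\circ),\quad p^4=\kappa\sin\eta\,\cos(60^\circ+\eta)\,e(150^\circ).$$

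In particular, $\|p^3\|\le\rho$, $\|p^4\|\le\rho/2$ and $\langle b,p^4\rangle\ge\rho/(10L)$. The angles also give

$$\begin{gathered}
\langle a^i,p^i\rangle\ge c,\quad\langle b,p^i\rangle\le-c\quad(i=1,2,3),\qquad\langle a^1,a^2\rangle\ge c,\quad\langle a^2,a^3\rangle\ge c,\\
\langle a^1,p^3\rangle\le-c,\qquad\langle a^1,p^4\rangle\le-c,\qquad\langle a^2,p^4\rangle\le-c.
\end{gathered} \tag{12}$$

*Steps at a violated wall.* Suppose that $y=y^k$ satisfies the walls preceding wall $i$, and that $t=\langle a^i,y\rangle>0$. The step is

$$d=y^{k+1}-y^k=-h\,(t\,a^i+\delta^2u^i),\qquad h=\lambda_kw(n_k)m_i\in(0,1], \tag{13}$$

where

$$u^3=\frac{F_0(y)+\xi^k}{M},\qquad u^i=\langle a^{i+1},y\rangle_+a^{i+1}+\delta^2u^{i+1}\quad(i=1,2).$$

On the ball $\|y\|\le L+1$ we have $u^i=O(1)$. For $\|y\|\le2\rho$, estimate (11) shows that $Mu^3$ is within $0.15\,q\zeta$ of $q\zeta a^0$. Since $\langle a^3,a^0\rangle=1/2$ and $\langle v,a^0\rangle=-\cos15^\circ$, it follows that

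$$\langle a^3,u^3\rangle\ge1/3,\qquad\langle v,u^3\rangle<0\qquad(\|y\|\le2\rho). \tag{14}$$

For large $N$, relations (12) and (14) imply that $\langle a^i,u^i\rangle\ge c$ within distance $c$ of $p^{i+1}$, for $i=1,2,3$.

*The three phases.* Suppose that an iterate is within $O(\delta)$ of $p^i$ and satisfies the walls preceding wall $i$. Let *phase* $i$ run from there until wall $i$ is first satisfied. We claim that the phase stays within $O(\delta)$ of the segment $[p^i,p^{i+1}]$, keeps the preceding walls satisfied, and ends within $O(\delta)$ of $p^{i+1}$. Denote by $\pi=-\langle a^i,d\rangle$ the decrease of $t$ in one step.

While $t\ge\delta$, formula (13) gives

$$\pi=ht(1+O(\delta))>0,\qquad d=-\pi(a^i+O(\delta)),\qquad t-\pi\ge-O(\delta).$$

The decreases sum to at most $L+2$, so the total displacement orthogonal to $a^i$ is $O(\delta)$. Inductively the iterates remain within $O(\delta)$ of the segment, and hence in the ball. Wall $i-1$, if there is one, remains satisfied because $\langle a^{i-1},d\rangle<0$ by (12). When $i=3$, wall 1 remains satisfied because $\langle a^1,\cdot\rangle\le-c$ on $[p^3,p^4]$. The first iterate with $t<\delta$ is within $O(\delta)$ of $p^{i+1}$.

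While $0<t<\delta$ and the iterate is within distance $c$ of $p^{i+1}$, formula (13) gives

$$\pi\ge h(t+c\delta^2),\qquad\|d\|\le h(t+O(\delta^2)).$$

Thus $\|d\|=O(\pi)$ and $\pi=O(\delta)$. The remaining decreases, including the one that makes $t\le0$, sum to $O(\delta)$. The remaining path therefore has length $O(\delta)$ and does not leave that neighborhood. By (12), the preceding walls hold strictly along it.

In both stages $\pi\ge c\delta^2\theta\min_{s\le m}w(s)$. So the phase ends after a number of steps bounded independently of the sequence, and the claim is proved.

Apply the claim for $i=1,2,3$, starting at $y^1$, and let phases 2 and 3 end at $T'$ and $T$. For large $N$, assertion (ii) follows from (12), and (iv) follows from the bounds on $p^4$. During phase 3 we have $\|y^k\|\le2\rho$. Hence (13), (14) and $\langle v,a^3\rangle<0$ give $\Delta_k\ge0$. These terms sum to $\langle v,y^T-y^{T'}\rangle\le3\rho$, which proves (iii). ■

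A count rule with $w/g$ constant is matched, so Theorem 5 applies to it. We now treat all other count rules.

**Theorem 9** *Let $(w,g)$ be a count rule for which $w/g$ is not constant, and let $L\ge1$. There is a constant $C=C(w,g,L)$ with the following property. For every $\theta\in(0,1]$ there are a strictly feasible system of at most $C/\theta$ linear inequalities in $\mathbb R^3$, a nonempty open set of starting points and a constant $c>0$ such that*

$$\operatorname{dist}(x^k,Q)\ge c(1+c)^k\qquad\text{for all }k\ge0,$$

*for every relaxation sequence with $\theta\le\lambda_k\le\min(1,L\theta)$.*

Taking $L=1/\theta$ gives one system on which all relaxation sequences in $[\theta,1]$ fail.

**Proof.** Put $\phi=w/g$. If $\phi(q)>\phi(q+1)$ for some $q$, fix such a $q$ and let $\sigma=1$. Otherwise $\phi$ is nondecreasing; fix $q$ with $\phi(q)<\phi(q+1)$ and let $\sigma=-1$. Put

$$\nu_0=\frac{\phi(q)}{\phi(q+1)},\qquad\rho=\min\Big(\frac1{20},\frac{|\nu_0-1|}{12}\Big),$$

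and take $N$ and $K$ from Lemma 8. Then $m\le C/\theta$. All these quantities are now fixed, and the constants in $O(\cdot)$ may depend on them.

For small $\varepsilon>0$ introduce the linear coordinates

$$y=(x_1,x_2)+\varepsilon x_3v,\qquad z=\sigma\varepsilon^2x_3.$$

For $0<\beta\le\varepsilon$ consider the following system in the unknown $x$:

$$\begin{aligned}
\langle a^0,y\rangle+z&\le0&&(q\text{ copies}),\\
\langle b,y\rangle&\le\beta&&(\text{one copy}),\\
\langle a^i,y\rangle&\le0&&(m_i\text{ copies},\ i=1,2,3).
\end{aligned} \tag{15}$$

The point with $y=\frac\beta2e(135^\circ)$ and $z=-1$ is strictly feasible. The walls imply $\langle a^0,y\rangle\ge0$, so $z\le0$ on $Q$.

The coefficient vector of inequality $h$ has the form $(\bar a^h,\ \varepsilon\langle\bar a^h,v\rangle+O(\varepsilon^2))$, where $\bar a^h$ is one of the $a^i$ or $b$. In the second line of (15) it is exactly $(b,0)$, and in the other lines it has full support. Thus $s_1=s_2=s$, the number of violated inequalities. Moreover, $s_3=s-1$ if $\langle b,y\rangle>\beta$, and $s_3=s$ otherwise.

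Let $\nu_k=\phi(s_3)/\phi(s)$ at $x^k$, with $\nu_k=1$ if $s_3=0$. When $s\geq1$, the step (3) changes $(x_1,x_2)$ and $x_3$, respectively, by

$$-\lambda_kw(s)\sum_hf_h(x^k)_+\big(\bar a^h+O(\varepsilon^2)\big),\qquad-\lambda_kw(s)\,\nu_k\sum_hf_h(x^k)_+\big(\varepsilon\langle\bar a^h,v\rangle+O(\varepsilon^2)\big). \tag{16}$$

Start with $y^0\in U$ and $z^0=\zeta$. Every violation is at most $\|y\|+|z|$, so this quantity grows by at most a constant factor per step. It is therefore $O(1)$ for $k\le K$. For these $k$, formula (16) gives $z^k=\zeta+O(\varepsilon^3)$. It also gives (10), with $n_k=\max(s,1)$ and $\xi^k=O(\varepsilon)$, and

$$z^{k+1}-z^k=\sigma\varepsilon^3\nu_k\Delta_k+O(\varepsilon^4). \tag{17}$$

For small $\varepsilon$, exactly the first $q+1$ inequalities are violated at $x^0$. Hence the sequence $y^0,\dots,y^K$ is admissible, and $\nu_0$ has the value defined above.

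By Lemma 8(ii), $\nu_k=1$ for $1\le k<T'$. For all $k$ we have $\sigma(\nu_k-1)\ge-1$: indeed $\nu_k>0$ always, and $\nu_k\le1$ when $\sigma=-1$. Parts (i), (iii) and (iv) of the lemma now give

$$\begin{aligned}
\sigma\sum_{k<T}\nu_k\Delta_k&=\sigma\langle v,y^T-y^0\rangle+|\nu_0-1|\,\Delta_0+\sum_{T'\le k<T}\sigma(\nu_k-1)\Delta_k\\
&\ge-2\rho+6\rho-3\rho=\rho.
\end{aligned}$$

By (17), we can fix $\varepsilon$ so small that

$$\zeta+\tfrac12\rho\varepsilon^3\le z^T\le\tfrac43\zeta,\qquad z^k\ge\tfrac12\zeta\quad(k\le T),$$

uniformly in $y^0\in U$, $\beta\in(0,\varepsilon]$ and the relaxation parameters.

The algorithm commutes with multiplication of $x$ and $\beta$ by a common positive number. After multiplication by $\zeta/z^T$, Lemma 8(iv) returns us to the starting situation, with a smaller $\beta$. By induction, the iteration splits into circuits of at most $K$ steps. Each circuit multiplies $z$ by at least $1+\rho\varepsilon^3/(2\zeta)$, and during it $z$ never falls below half its initial value.

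Since $z\le0$ on $Q$, the distance to $Q$ grows exponentially. With $\beta=\varepsilon$, this applies to all starting points in the open set $\{x\mid z>\zeta,\ \zeta y/z\in\operatorname{int}U\}$. ■

## 6 The constraint consensus method

We finish with the count rule $w(s)=1/s$, $g(s)=1$ on linear inequalities. With unit relaxation, it replaces $x_j$ by the mean of the $j$-th coordinates of the orthogonal projections onto the violated half-spaces that involve $x_j$. If there are none, $x_j$ is unchanged.

Call a constant relaxation parameter *$s$-safe* if the method converges to a solution, from every starting point, on every consistent linear system with at most $s$ nonzero coefficients per column. Let $\lambda^*(s)$ be the supremum of the numbers $\bar\lambda$ such that every $\lambda\in(0,\bar\lambda)$ is $s$-safe.

**Theorem 10** *There is an absolute constant $C$ such that $2/s\le\lambda^*(s)\le C/s$ for all $s\ge C$.*

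**Proof.** The upper bound is Theorem 9 with $L=1$ and $\theta=C/s$.

For the lower bound, normalize the coefficient vectors $t^i$ to unit length and put $\Psi=\frac12\sum_i(f_i)_+^2$. The Cauchy–Schwarz inequality on each support gives $\sum_i\langle t^i,d\rangle^2\le s\|d\|^2$, so $\nabla\Psi$ is $s$-Lipschitz. The step has components $-\lambda\,\partial_j\Psi/s_j$ when $s_j\ge1$, and $\partial_j\Psi=0$ when $s_j=0$. For $0<\lambda<2/s$ it follows that

$$\Psi(x^{k+1})\le\Psi(x^k)-\frac\lambda s\Big(1-\frac{\lambda s}2\Big)\|\nabla\Psi(x^k)\|^2.$$

Hoffman's theorem [11] states that a consistent linear system has a constant $H$ with $\operatorname{dist}(x,Q)\le H\sqrt{\Psi(x)}$ for all $x$. Convexity gives $\Psi(x)\le\|\nabla\Psi(x)\|\operatorname{dist}(x,Q)$, whence $\|\nabla\Psi\|^2\ge\Psi/H^2$. Thus $\Psi(x^k)$ tends to zero geometrically. The steps have length $O(\sqrt{\Psi(x^k)})$, so the iterates converge to a point of $Q$. ■

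For this method, dimension three in Theorem 9 cannot be lowered. Consider a linear system in the plane with $0\in Q$. Let $\bar y$ be the mean of the projections of $x$ onto the violated half-planes that involve both variables, or $\bar y=x$ if there are none. Then $\|\bar y\|\le\|x\|$. Coordinate $j$ of the unrelaxed iterate is a convex combination of $\bar y_j$ and of finitely many fixed bounds on $x_j$. Hence $\|x^{k+1}\|^2\le\|x^k\|^2+O(1)$ for $\lambda_k\le1$, which excludes exponential growth. Cycling, however, does occur in the plane.

**Example 11** Apply the unrelaxed method to the system

$$\begin{array}{llll}
\text{(a)}\ \ x_1-x_2\le-200&(\text{one copy}),\qquad&\text{(b)}\ \ x_1\le0&(300\text{ copies}),\\
\text{(c)}\ \ x_1+3x_2\le0&(99\text{ copies}),&\text{(d)}\ \ -x_1+2x_2\le60&(900\text{ copies}).
\end{array}$$

The point $(-500,-250)$ is strictly feasible. Consider the boxes

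$$B_1=[1.4,2]\times[-1.4,-0.8],\quad B_2=[-0.4,-0.3]\times[99.9,100.7],\quad B_3=[21.8,22.2]\times[40.5,40.8].$$

No boundary line of the system meets these boxes. Averaging the projections gives the following affine maps.

| Box | Violated | Next iterate | Image contained in |
|---|---|---|---|
| $B_1$ | a, b | $\big(\frac{x_1+x_2-200}{602},\ \frac{x_1+x_2+200}{2}\big)$ | $[-0.34,-0.33]\times[100,100.6]$ |
| $B_2$ | a, c, d | $(0.8096x_1+0.3308x_2-10.9,\ \ 0.3308x_1+0.1904x_2+21.7)$ | $[21.82,22.17]\times[40.58,40.78]$ |
| $B_3$ | a, b, c | $(0.224x_1-0.073x_2-0.25,\ \ -0.292x_1+0.104x_2+1)$ | $[1.65,1.77]\times[-1.28,-1.12]$ |

Each box is mapped into the interior of the next, cyclically. On $B_1$ the next iterate depends only on $x_1+x_2$. Three steps induce an affine map of this quantity that sends $[0,1.2]$ into its interior, and is therefore a contraction. So all sequences starting in the boxes approach one cycle of three infeasible points.

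The inclusions survive small changes of the nonzero coefficients and right-hand sides, so the inequalities can be made pairwise distinct. All violations and step lengths on the boxes are bounded away from zero. After magnification, the example therefore also applies to the method with any fixed distance and movement tolerances, as used in [7].

The example needs only two overlapping supports, which leads to our last result.

**Theorem 12** *Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,n\}$. Unrelaxed constraint consensus converges to a solution, from every starting point, on every consistent linear system whose row supports belong to $\mathcal S$ if and only if the members of $\mathcal S$ are pairwise disjoint.*

**Proof.** If the members are pairwise disjoint, then $s_j$ is constant on each of them. The oblique projections of the rule $w(s)=g(s)=1/s$ are then orthogonal. The two methods coincide, and Theorem 5 applies.

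Otherwise, after renumbering the variables, there are $A,B\in\mathcal S$ with $1\in A\cap B$ and $2\in B\setminus A$. In Example 11 assign the support $A$ to (b), and the support $B$ to (a), (c) and (d). Replace every inequality by two. Both keep the original coefficients of $x_1$ and $x_2$ and the original right-hand side. The remaining coefficients in the assigned support equal $\varepsilon$ in one and $-\varepsilon$ in the other. The new system is strictly feasible.

On the plane where all variables other than $x_1,x_2$ vanish, the two members of a pair are violated together, and their contributions to the other variables cancel. This plane is therefore invariant. On the three boxes, the induced map differs from that of Example 11 by $O(\varepsilon^2)$. For small $\varepsilon$ it still sends each box into the next, so the iterates do not approach $Q$. ■

## References

[1] H.H. Bauschke and J.M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review* **38** (1996), 367–426.

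[2] H.H. Bauschke and T.T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002, 2026.

[3] Y. Censor and T. Elfving, New methods for linear inequalities, *Linear Algebra and its Applications* **42** (1982), 199–211.

[4] Y. Censor and T. Elfving, Block-iterative algorithms with diagonally scaled oblique projections for the linear feasibility problem, *SIAM Journal on Matrix Analysis and Applications* **24** (2002), 40–58.

[5] Y. Censor, T. Elfving, G.T. Herman and T. Nikazad, On diagonally relaxed orthogonal projection methods, *SIAM Journal on Scientific Computing* **30** (2008), 473–504.

[6] Y. Censor, D. Gordon and R. Gordon, Component averaging: An efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing* **27** (2001), 777–808.

[7] J.W. Chinneck, The constraint consensus method for finding approximately feasible points in nonlinear programs, *INFORMS Journal on Computing* **16** (2004), 255–265.

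[8] P.L. Combettes and B.C. Vũ, Variable metric quasi-Fejér monotonicity, *Nonlinear Analysis* **78** (2013), 17–31.

[9] D. Gordon and R. Gordon, Component-averaged row projections: A robust, block-parallel scheme for sparse linear systems, *SIAM Journal on Scientific Computing* **27** (2005), 1092–1117.

[10] H. Heaton and Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems, arXiv:1808.04723, 2018.

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* **49** (1952), 263–265.

[12] W. Ibrahim and J.W. Chinneck, Improving solver success in reaching feasibility for sets of nonlinear constraints, *Computers & Operations Research* **35** (2008), 1394–1411.

[13] A.N. Iusem and A.R. De Pierro, Convergence results for an accelerated nonlinear Cimmino algorithm, *Numerische Mathematik* **49** (1986), 367–378.

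[14] D. Liberzon, *Switching in Systems and Control*, Birkhäuser, Boston, MA, USA, 2003.

[15] A. Segal and Y. Censor, Seminorm-induced oblique projections for sparse nonlinear convex feasibility problems, in: Y. Censor, M. Jiang and G. Wang (Editors), *Biomedical Mathematics: Promising Directions in Imaging, Therapy Planning and Inverse Problems*, Medical Physics Publishing, Madison, WI, USA. Numbering refers to the version of March 10, 2009.

[16] Y. Xiao and J. Hu, Distributed solutions of convex feasibility problems with sparsely coupled constraints, *Proceedings of the IEEE Conference on Decision and Control*, 2017.
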